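# Rank-Constrained Relaxations for Exact Recovery of a Hidden Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard semidefinite program (SDP) for recovering a hidden community of size $K$ from an $n\times n$ data matrix arises from maximum likelihood by deleting a rank-one constraint. Hajek, Wu and Xu showed that this deletion costs statistical optimality once $K=O(n/\log n)$. We ask at which rank the loss occurs. For Gaussian noise and $n^{\Omega(1)}\le K=o(n)$, we find the sharp exact recovery threshold of the program restricted to rank $r$, for all $r=n^{o(1)}$, and for all $r$ when $K=n^{1-o(1)}$. The critical rank is $\log^3 n$. (1) If $K=\Theta(n/\log n)$, every rank $o(\log^3n)$ attains the information-theoretic limit, and at rank $\Theta(\log^3 n)$ the threshold moves along an explicit curve to that of the SDP. (2) If $K=n^\alpha$ with $\alpha<1$, the threshold jumps between ranks one and two, and then stays asymptotically constant for $r=o(\log^3n)$. (3) For sparse graphs at the critical scaling, rank two already has the threshold of the full SDP. The main step is a sharp bound on how well a low-rank Gram matrix with nonnegative entries can correlate with Gaussian noise.

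## 1 Introduction

### 1.1 Motivation and problem setup

A hidden community is a set of $K$ indices whose principal submatrix, inside an $n\times n$ random matrix, has an elevated mean. The maximum likelihood estimator (MLE) maximizes a linear function over rank-one positive semidefinite matrices, subject to linear constraints. Deleting the rank constraint gives an SDP. Hajek, Wu and Xu [8] proved that the SDP is exact down to the information-theoretic limit when $K=\omega(n/\log n)$, and that it is not when $\omega(1)\le K=O(n/\log n)$.

Between these two programs lies one for each rank $r$, which is the program a low-rank factorization [5] tries to solve. For the Max-Cut relaxation, the intermediate programs say nothing new about exactness: a cut that is not optimal for the SDP is already beaten by a matrix of rank two [10]. The hidden community SDP, however, requires its entries to be nonnegative, and the explicit matrices that defeat it in [8] have rank of order $n$. This suggests the following question.

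> *How large a rank does it take to beat the true community?*

**Definition 1 (Hidden community model).** Let $C^*$ be a uniformly random $K$-subset of $[n]$. The matrix $A$ is symmetric with zero diagonal. Given $C^*$, its entries above the diagonal are independent, with law $P$ on $C^*\times C^*$ and law $Q$ elsewhere.

We consider two cases:

- *Gaussian case* (submatrix localization): $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, with $\mu>0$.
- *Bernoulli case* (planted dense subgraph): $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$, with $p>q$.

### 1.2 Main results

In the Gaussian case, one formula, (5) below, gives the threshold $\mu_r$ of the rank-$r$ program. It has these consequences.

- If $n^{1-o(1)}\le K=O(n/\log n)$, rank $r$ attains the information-theoretic limit with the sharp constant if and only if $r=o(\log^3n)$.
- If $K=\Theta(n/\log n)$ and the signal lies strictly between the MLE and SDP thresholds, the least rank that beats the truth is $(\gamma+o(1))\log^3n$, with $\gamma$ explicit.
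- If $K=n^\alpha$ with $0<\alpha<1$, all ranks $2\le r=o(\log^3n)$ share the threshold $(2+\sqrt\alpha-\alpha)\sqrt{2\log n/K}$, which exceeds that of the MLE. Beyond rank $\log^3 n$ the threshold grows like $r^{1/4}$.

The critical rank depends on the noise. For graphs with $K=\Theta(n/\log n)$ and average degree $\Theta(\log^2n)$, all ranks $r\ge2$ have the same sharp threshold. Rank therefore separates two models that behave alike under the full SDP.

At $r=n$ our theorems close the factors of $4$ (Gaussian) and $16$ (sparse graphs) left in [8] in the spectral term. This endpoint is the easier part. Its Gaussian witness, a top eigenprojection shifted to be nonnegative, was used by Bandeira, Kunisky and Wein [2] for nonnegative PCA. Its graph witness is the Alon–Boppana test vector [15]. Guo, Fang and Lu [7] recently used test vectors on trees to find the tightness threshold of the SDP for logarithmically many communities.

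The main work is to exclude *all* competitors of low rank. An SDP dual certificate cannot do this, because the SDP is not tight in the range of interest. When only the diagonal is constrained, rank $r$ captures nearly all of the SDP value as $r\to\infty$ [13], and Gaussian comparison shows a loss of order $1/r$ at bounded rank [4]. With nonnegativity constraints and $K=n/\log n$, we find that rank $o(\log^3n)$ captures a vanishing fraction of the noise value (2).

The mechanism is related to the optimality of the Johnson–Lindenstrauss lemma [1, 11]. Those results concern two-sided approximation up to constant factors, whereas we need a one-sided bound with the exact constant. Our proof combines the pinning argument of [12, 16] with Talagrand's transport inequality and a change of measure to negatively correlated Gaussians.

### 1.3 Notation

We write $X\succeq0$ for positive semidefiniteness and $X\ge0$ for entrywise nonnegativity. The identity and all-one matrices are $\mathbf I$ and $\mathbf J$, and $\mathbf e_i$ is a coordinate vector. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Entropy, mutual information and KL divergence are $\mathrm H$, $\mathrm I$ and $\mathrm D$. Put $L=\log n$ and $x_-=\max\{-x,0\}$. "With high probability" (w.h.p.) means with probability tending to one.

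## 2 Rank-constrained relaxations

We condition on $C^*$ throughout. Let $\xi$ be its indicator vector, $Z^*=\xi\xi^\top$, and $O=[n]\setminus C^*$. Define

$$
\widehat Z_r=\arg\max\big\{\langle A,Z\rangle:\ Z\succeq0,\ Z\ge0,\ Z_{ii}\le1,\ \operatorname{Tr}Z=K,\ \langle\mathbf J,Z\rangle=K^2,\ \operatorname{rank}Z\le r\big\}.\tag{1}
$$

We write $\widehat Z_r=Z^*$ if $Z^*$ is the only maximizer. For $r=n$, this is the SDP of [8]. For $r=1$, a feasible point is $yy^\top$ with $y\in[0,1]^n$ and $\sum y_i=\sum y_i^2=K$, so $y$ is Boolean and (1) is the MLE.

The quantity $\langle\mathbf J-\mathbf I,Z\rangle$ is constant on the feasible set. We may therefore shift the off-diagonal entries of $A$ so that $Q$ has mean $0$, and we assume that $P$ then has mean $\mu\ge0$.

## 3 Analysis in the general model

Let $W=A-\mathbb EA$ and $e(i)=\sum_{j\in C^*}A_{ij}$, and put

$$e_{\rm in}=\min_{i\in C^*}e(i),\qquad e_{\rm out}=\max_{j\in O}e(j).$$

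For $a\ge0$, define

$$
V^{(r)}(a)=\max\big\{\langle W,U\rangle:\ U\succeq0,\ \operatorname{Tr}U=1,\ \operatorname{rank}U\le r,\ U_{OO}\ge0,\ \langle\mathbf J,U_{OO}\rangle\le a\big\}.\tag{2}
$$

Here $U$ is $n\times n$, and only its block on $O\times O$ must be nonnegative. The value is nonnegative and nondecreasing in $a$ and $r$.

**Theorem 1 (Sufficient condition: general case).** *If*

$$e_{\rm in}>\Big(1-\frac aK\Big)e_{\rm out}+V^{(r)}(a)\quad\text{for all }a\in[0,K],\tag{3}$$

*then $\widehat Z_r=Z^*$.*

**Theorem 2 (Necessary condition: general case).** *Suppose $Z^*\in\widehat Z_r$. Let $U\succeq0$ be nonnegative and supported on $O\times O$, with trace one, rank at most $r-1$, and $a=\langle\mathbf J,U\rangle<K$. Then*

$$e_{\rm in}\ge\Big(1-\frac aK\Big)e_{\rm out}+\langle W,U\rangle .$$

**Remark 1.** Theorem 2 is the perturbation argument of [8, Theorem 2] with the rank recorded. Theorem 1 shows that a condition of the same form is also sufficient, although (1) is not convex.

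## 4 Submatrix localization

This section treats the Gaussian case.

**Assumption 1.** For a fixed $c>0$, we have $n^c\le K=o(n)$ and $2\le r\le\min\{n,K^{2-c}\}$.

Define

$$\Gamma_r=2\log\frac nK+\sqrt{\frac{r}{2\log(Kr)}},\qquad \psi_r(a)=2\sqrt{\min\{a\Gamma_r,\,n\}},\tag{4}$$

$$K\mu_r=\sqrt{2K\log K}+\max_{0\le a\le K}\Big\{\Big(1-\frac aK\Big)\sqrt{2K\log n}+\psi_r(a)\Big\}.\tag{5}$$

**Theorem 3 (Sufficient conditions: Gaussian case).** *Under Assumption 1, $\widehat Z_r=Z^*$ w.h.p. in each of the following situations.*

1. *$\mu\ge(1+\epsilon)\mu_r$ for a fixed $\epsilon>0$, and $r=n^{o(1)}$ or $K=n^{1-o(1)}$ or $r=n$.*
2. *$\mu\ge C\sqrt{\log n}\,\mu_r$, where $C$ depends only on $c$.*

**Theorem 4 (Necessary condition: Gaussian case).** *Under Assumption 1, if $\mu\le(1-\epsilon)\mu_r$ for a fixed $\epsilon>0$, then $Z^*\notin\widehat Z_r$ w.h.p.*

**Remark 2.** The exponent $3$ has a short heuristic explanation. Among $s$ random unit vectors in $\mathbb R^r$, a typical one has smallest inner product near $-\sqrt{2\log s/r}$. Shifting their trace-normalized Gram matrix until it is nonnegative uses total mass $a\approx s\sqrt{2\log s/r}$. A budget $a\asymp K$ thus pays for $s\asymp K\sqrt{r/\log n}$ indices, on which the noise has top eigenvalue $2\sqrt s$. This is comparable to $e_{\rm out}\approx\sqrt{2K\log n}$ when $r\asymp\log^3n$. The term $2\log(n/K)$ is the gain from choosing which indices to use.

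### 4.1 Comparison to the information-theoretic limits

Put

$$\alpha=\frac{\log K}{L},\qquad\theta=\sqrt{\frac{\Gamma_r}{2L}},\qquad\nu=\sqrt{\frac n{2KL}}.$$

The maximum in (5) is attained at $a=x^2K$ with $x=\min\{1,\theta,\nu/\theta\}$, so

$$\mu_r=\sqrt{2L/K}\,\big(1+\sqrt\alpha+2x\theta-x^2\big).\tag{6}$$

The information-theoretic threshold, attained by the MLE [9], is

$$\mu_{\rm IT}=\sqrt{2L/K}\,\max\big\{1+\sqrt\alpha,\ \sqrt{2(1-\alpha)}\big\}.$$

**Corollary 1.** *Under Assumption 1, $\mu_r/\mu_{\rm IT}\to1$ if and only if $\min\{\nu,\theta\}\to0$. Here $\nu\to0$ means $K=\omega(n/\log n)$, and $\theta\to0$ means $K=n^{1-o(1)}$ and $r=o(\log^3n)$.*

*Proof.* Pass to a subsequence on which $\alpha$ converges. The excess $2x\theta-x^2$ lies between $x\theta=\min\{\theta,\theta^2,\nu\}$ and twice that value, which settles the case $\alpha\to1$. Otherwise $\nu\to\infty$ and $\theta^2\ge1-\alpha$. The bracket in (6) is then at least $2+\sqrt\alpha-\alpha$, which exceeds both $1+\sqrt\alpha$ and $\sqrt2$ by a constant. ∎

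Now consider the critical scaling

$$K=\frac{\rho n}{\log n},\qquad\mu=\frac{\mu_0\log n}{\sqrt n},\qquad r\sim\gamma\log^3n,$$

with $\rho,\mu_0,\gamma>0$ fixed. Then $\theta\to(\gamma/8)^{1/4}$ and $\nu=1/\sqrt{2\rho}$. By (6), the threshold is $\rho\mu_0=T_\rho(\gamma)$, where

$$
T_\rho(\gamma)=\begin{cases}
2\sqrt{2\rho}+\tfrac12\sqrt{\rho\gamma}, & \gamma\le\min\{8,\,4/\rho\},\\[2pt]
\sqrt{2\rho}\,\big(1+(2\gamma)^{1/4}\big), & 8\le\gamma\le2/\rho^2,\\[2pt]
2\sqrt{2\rho}+2-2/\sqrt{\rho\gamma}, & \gamma\ge\max\{4/\rho,\,2/\rho^2\}.
\end{cases}
$$

This function increases continuously and strictly from the MLE threshold $2\sqrt{2\rho}$ to the SDP threshold $2\sqrt{2\rho}+2$. Theorems 3 and 4 therefore give the following.

**Corollary 2.** *Let $K$ and $\mu$ be as above, with $2\sqrt{2\rho}<\rho\mu_0<2\sqrt{2\rho}+2$. Let $r^*$ be the least rank of a feasible point of the SDP whose objective exceeds that of $Z^*$. Then*

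$$r^*/\log^3n\to T_\rho^{-1}(\rho\mu_0)\quad\text{in probability}.$$

*In particular, w.h.p. every maximizer of the SDP has rank $\Omega(\log^3n)$.*

## 5 Planted densest subgraph

Consider the Bernoulli case at the critical scaling of [8]:

$$K=\frac{\rho n}{\log n},\qquad p=\frac{p_0\log^2n}{n},\qquad q=\frac{q_0\log^2n}{n},$$

with constants $p_0>q_0>0$ and $\rho p_0>1$. Let $I(x,y)=x-y\log(\mathrm ex/y)$. Define $\tau_1\in(0,p_0)$ and $\tau_2>q_0$ by $\rho I(p_0,\tau_1)=\rho I(q_0,\tau_2)=1$.

By [8, Corollary 1], the MLE threshold is $\tau_1=\tau_2$, and the SDP threshold for $\rho(\tau_1-\tau_2)$ lies between $\sqrt{q_0}/4$ and $4\sqrt{q_0}$.

**Theorem 5 (Sharp threshold: Bernoulli case).** *Let $2\le r\le n$. If $\rho(\tau_1-\tau_2)>2\sqrt{q_0}$, then $\widehat Z_r=Z^*$ w.h.p. If $\rho(\tau_1-\tau_2)<2\sqrt{q_0}$, then $Z^*\notin\widehat Z_r$ w.h.p.*

**Remark 3.** In a sparse graph, the top eigenvalue of the noise is nearly attained by a nonnegative vector of small support. Nonnegativity then costs nothing, and one extra dimension suffices.

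## 6 Discussions

Under Gaussian noise, nonnegativity and low rank are effective together. At full rank, the nonnegativity constraints leave the spectral term $2\sqrt n$ intact. For $K=\Theta(n/\log n)$ and rank $o(\log^3n)$, they remove it entirely.

Two questions remain open. First, when $K\le n^{1-\Omega(1)}$ and the rank is an intermediate power of $n$, our theorems locate the threshold only within a factor $O(\sqrt{\log n})$. Second, our results concern global maximizers of the nonconvex program (1), and we claim no efficient algorithm for it. It would be interesting to know whether some rank $o(\log^3n)$ is large enough for local search to succeed where the SDP fails.

## 7 Proofs

We use two facts about $e_{\rm in}$ and $e_{\rm out}$. In the Gaussian case, the $e(j)$ with $j\in O$ are i.i.d. $\mathcal N(0,K)$. The vector $(e(i))_{i\in C^*}$ has covariance $(K-2)\mathbf I+\mathbf J$, so in law it is an i.i.d. vector plus a common standard normal. Hence

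$$e_{\rm in}=(K-1)\mu-\sqrt{2K\log K}+o_P(\sqrt{KL}),\qquad e_{\rm out}=(1+o_P(1))\sqrt{2KL}.\tag{7}$$

In the setting of Section 5, the proofs of [8, Theorems 5 and 6] give, after the shift of Section 2,

$$e_{\rm in}=\big(\rho(\tau_1-q_0)+o_P(1)\big)L,\qquad e_{\rm out}=\big(\rho(\tau_2-q_0)+o_P(1)\big)L.\tag{8}$$

Note also that $K\mu_r\ge\max\{\sqrt{2KL},\psi_r(K)\}$.

### 7.1 Sufficient conditions

*Proof of Theorem 1.* Let $Z\ne Z^*$ be feasible, and write $Z_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^r$ and $|v_i|\le1$. Put

$$u=\frac1K\sum_{i\in C^*}v_i,\qquad y_i=v_i-\xi_iu,\qquad t=\sum_i|y_i|^2=K(1-|u|^2).$$

If $t=0$ then $Z=Z^*$, so $t>0$. Let $U_{ij}=\langle y_i,y_j\rangle/t$ and $a=\langle\mathbf J,U_{OO}\rangle$. Since $U_{OO}=Z_{OO}/t$, the matrix $U$ is feasible for (2). Also $U\xi=0$, so

$$\langle A,U\rangle=\langle W,U\rangle-\mu\sum_{i\in C^*}U_{ii}\le V^{(r)}(a).$$

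Expanding $v_i=\xi_iu+y_i$ gives

$$\langle A,Z-Z^*\rangle=-\sum_{i\in C^*}e(i)\big(1+|u|^2-2\langle u,v_i\rangle\big)+\sum_{j\in O}e(j)\,2\langle u,v_j\rangle+t\langle A,U\rangle .$$

The weights in the first sum are at least $|u-v_i|^2\ge0$ and add up to $t$. The weights in the second sum are nonnegative because $Z\ge0$. They add up to $t(1-a/K)$, because

$$K^2=\langle\mathbf J,Z\rangle=K^2|u|^2+2K\sum_{j\in O}\langle u,v_j\rangle+at.$$

In particular $a\le K$, and

$$\langle A,Z-Z^*\rangle\le t\big\{-e_{\rm in}+(1-a/K)e_{\rm out}+V^{(r)}(a)\big\}<0.\qquad∎$$

#### 7.1.1 Gaussian case

The following lemma is proved in Appendix B.

**Lemma 1.** *Suppose Assumption 1 holds, and fix $a/K\in(0,1]$.*

1. *If $r=n^{o(1)}$ or $K\Gamma_r/n\to\infty$, then $\mathbb EV^{(r)}(a)\le\psi_r(a)+o(K\mu_r)$.*
2. *In all cases, $\mathbb EV^{(r)}(K)=O(\sqrt L\,\psi_r(K))$.*

*Proof of Theorem 3.* The value $V^{(r)}(a)$ is $\sqrt2$-Lipschitz in $(W_{ij})_{i<j}$, so it is within $O_P(1)$ of its mean. Part 2 now follows from Theorem 1, (7) and Lemma 1(2).

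For part 1, pass to a subsequence on which either $r=n^{o(1)}$ or $r\ge n^{\Omega(1)}$. In the latter case $K=n^{1-o(1)}$ or $r=n\le K^{2-c}$, and each implies $K\Gamma_r/n\to\infty$. So Lemma 1(1) applies.

Fix an integer $M>2/\epsilon$ and apply the lemma at the points $K/M,2K/M,\dots,K$. Round any $a\in[0,K]$ up to this grid. By monotonicity of $V^{(r)}$, w.h.p. the right side of (3) is, for all $a$, at most

$$K\mu_r-\sqrt{2K\log K}+(1/M+o(1))K\mu_r .$$

By (7), this is smaller than $e_{\rm in}$ w.h.p. ∎

#### 7.1.2 Bernoulli case

*Proof of Theorem 5, first assertion.* By (F6) in Appendix A, w.h.p. $V^{(r)}(a)\le\|W\|\le(2\sqrt{q_0}+o(1))L$ for all $a$. By (8), w.h.p. $e_{\rm out}>0$ and $e_{\rm in}-e_{\rm out}>\|W\|$. Hence (3) holds. ∎

### 7.2 Necessary conditions

*Proof of Theorem 2.* Let $i\in C^*$ and $j\in O$ attain $e_{\rm in}$ and $e_{\rm out}$. For small $\varepsilon>0$ and $\beta\in[0,\varepsilon]$, put

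$$y=\xi-\varepsilon\mathbf e_i+\beta\mathbf e_j,\qquad t=2\varepsilon-\varepsilon^2-\beta^2,\qquad Z=yy^\top+tU.$$

This matrix satisfies every constraint of (1), except possibly that $\langle\mathbf J,Z\rangle=(K-\varepsilon+\beta)^2+at$ should equal $K^2$. That quantity is below $K^2$ at $\beta=0$, since $a<K$, and above $K^2$ at $\beta=\varepsilon$. Choose $\beta$ giving equality. Then $\beta=(1-a/K)\varepsilon+O(\varepsilon^2)$, and

$$0\ge\langle A,Z-Z^*\rangle=2\varepsilon\big\{-e_{\rm in}+(1-a/K)e_{\rm out}+\langle W,U\rangle\big\}+O(\varepsilon^2).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

#### 7.2.1 Gaussian case

The following lemma is proved in Appendix C.

**Lemma 2.** *Suppose Assumption 1 holds, and fix $a/K\in(0,1)$. W.h.p. there is a nonnegative $U\succeq0$, supported on $O\times O$, with trace one and rank at most $r-1$, such that*

$$\langle\mathbf J,U\rangle\le(1+o(1))a,\qquad\langle W,U\rangle\ge\psi_r(a)-o(K\mu_r).$$

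*Proof of Theorem 4.* Fix an integer $M>4/\epsilon$. Restricting the maximum in (5) to $a\in\{K/M,\dots,(M-1)K/M\}$ lowers it by at most $2K\mu_r/M$. Apply Lemma 2 at these points. By Theorem 2 and (7), outside an event of vanishing probability, $Z^*\in\widehat Z_r$ implies $\mu\ge(1-2/M-o(1))\mu_r$. This contradicts the hypothesis. ∎

#### 7.2.2 Bernoulli case

*Proof of Theorem 5, second assertion.* Fix $k$. W.h.p. every degree in the graph on $O$ is $(1+o(1))q_0L^2$, and the depth-$k$ neighborhood of a fixed vertex is a tree. So this graph contains a complete $D$-ary tree of depth $k$, with $D=(1-o(1))q_0L^2$.

Let $y$ equal $D^{-j/2}/\sqrt{k+1}$ at depth $j$ of the tree, and zero elsewhere. Then $U=yy^\top$ has trace one and rank one, and $a=\langle\mathbf J,U\rangle=O(L^{2k})=o(K)$. Moreover,

$$\langle W,U\rangle\ge\frac{2k}{k+1}\sqrt D-qa=\Big(\frac{2k}{k+1}\sqrt{q_0}-o(1)\Big)L .$$

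For large $k$, (8) shows that the inequality of Theorem 2 fails w.h.p. ∎

## Appendix A. Standard facts

Besides Gaussian concentration for Lipschitz functions, we use the following.

**(F1)** (Sudakov–Fernique; see [18].) If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(X'_u-X'_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup X'$.

**(F2)** An $m\times r$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt r$. An $m\times m$ GOE matrix (variance $1$ off the diagonal and $2$ on it) has $\mathbb E\lambda_{\max}\le2\sqrt m$. If $d=o(m)$, its $d$-th largest eigenvalue is $(2+o_P(1))\sqrt m$, by the semicircle law.

**(F3)** (Talagrand [17].) Any law $\lambda$ on $\mathbb R^r$ admits a coupling of $g\sim\lambda$ and $z\sim\mathcal N(0,\mathbf I)$ with $\mathbb E|g-z|^2\le2\mathrm D(\lambda\|\mathcal N(0,\mathbf I))$.

**(F4)** (Nelson [14].) Let $\mathsf T_t$ multiply the degree-$j$ Hermite component by $t^j$. In Gaussian space, $\|\mathsf T_{\sqrt\eta}F\|_2\le\|F\|_{1+\eta}$ for $0\le\eta\le1$.

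**(F5)** If $u$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P\{u_1\ge t\}\le \mathrm e^{-mt^2/2}$ for $t\ge0$. Also [6], for $\delta>0$,
$$\mathbb P\Big\{\sum_{i\le d}u_i^2\ge(1+\delta)d/m\Big\}\le \mathrm e^{-d(\delta-\log(1+\delta))/2}.$$

**(F6)** ([3].) Suppose a random graph has independent edges, maximum expected degree $D=\omega(\log n)$, and edge probabilities $O(D/n)$. Then its centered adjacency matrix has norm at most $(2+o(1))\sqrt D$ w.h.p.

## Appendix B. Proof of Lemma 1

Let $G$ be an $n\times r$ standard Gaussian matrix with rows $g_i$, and let

$$\mathcal Y=\big\{Y\in\mathbb R^{n\times r}:\ \|Y\|_F\le1,\ YY^\top\ge0,\ \langle\mathbf J,YY^\top\rangle\le a\big\}.$$

**Lemma 3.** *If $n^{\Omega(1)}\le a\le n$ and $L^{5/2}\le r=n^{o(1)}$, then*

$$\mathbb E\max_{Y\in\mathcal Y}\|G^\top Y\|_F\le(1+o(1))\sqrt{a\Gamma},\qquad\text{where }\ \Gamma=2\log\frac na+\sqrt{\frac r{2\log a}} .$$

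### B.1 Reduction to Lemma 3

Add an independent diagonal to $W$ to obtain a GOE matrix $\bar W$. This changes $\mathbb EV^{(r)}(a)$ by $O(\sqrt L)$. In particular,

$$\mathbb EV^{(r)}(a)\le2\sqrt n+O(\sqrt L),\tag{9}$$

which proves Lemma 1(1) when $K\Gamma_r/n\to\infty$.

Write a feasible point of (2) as $YY^\top$ with $Y\in\mathbb R^{n\times r}$, and put $\Sigma=Y^\top Y$. Compare the processes $X_Y=\langle\bar W,YY^\top\rangle$ and $X'_Y=2\langle G,Y\Sigma^{1/2}\rangle$. Expanding the squares gives

$$\mathbb E(X'_{Y_1}-X'_{Y_2})^2-\mathbb E(X_{Y_1}-X_{Y_2})^2=2\|\Sigma_1-\Sigma_2\|_F^2+4\|Y_1^\top Y_2-\Sigma_1^{1/2}\Sigma_2^{1/2}\|_F^2\ge0 .$$

Since $\|\Sigma^{1/2}\|_F=1$, we have $X'_Y\le2\|G^\top Y\|_F$. Setting the rows in $C^*$ to zero puts $Y$ in $\mathcal Y$. It changes $\|G^\top Y\|_F$ by at most the spectral norm of the corresponding $K\times r$ block of $G$. By (F1) and (F2),

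$$\mathbb EV^{(r)}(a)\le2\,\mathbb E\max_{Y\in\mathcal Y}\|G^\top Y\|_F+O(\sqrt K+\sqrt r).\tag{10}$$

Suppose $r=n^{o(1)}$. We may assume $r\ge L^{5/2}$, since raising $r$ to this value cannot decrease $V^{(r)}(a)$ and changes $\psi_r$ by $o(\sqrt{KL})$. Then $\Gamma=(1+o(1))\Gamma_r$, and Lemma 1(1) follows from (9), (10) and Lemma 3.

For any $r$ and any $Y\in\mathcal Y$,

$$\|G^\top Y\|_F^2=\langle GG^\top,YY^\top\rangle\le\max_i|g_i|^2+a\max_{i\ne j}|\langle g_i,g_j\rangle| .$$

By Bernstein's inequality, the right side has mean $O(r+K\sqrt{rL}+KL)$. This is $O(LK\Gamma_r)$, because $r\le K^2$. Together with (9) and (10), it proves Lemma 1(2). ∎

### B.2 Proof of Lemma 3

The plan is to replace the maximizer by one random row. Two independent copies of that row will have a nonnegative inner product except with probability about $1/a$. This is rare enough that nonnegativity survives when we give their Gaussian inputs a correlation near $-\sqrt{2\log a/r}$, and that limits how strongly the row can depend linearly on its input.

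**Step 1: Removing large rows.** At most $a/L$ rows $y_i$ of $Y$ have $|y_i|^2>L/a$. Setting them to zero keeps $Y$ in $\mathcal Y$. It changes $\|G^\top Y\|_F$ by at most the largest spectral norm of a submatrix of $G$ with $\lfloor a/L\rfloor$ rows. There are at most $\mathrm e^a$ such submatrices. By (F2) and concentration, the largest norm has mean $O(\sqrt a)=o(\sqrt{a\Gamma})$.

From now on, let $Y=Y(G)$ be a measurable maximizer subject to $|y_i|^2\le L/a$ for all $i$.

**Step 2: A distribution on the rows.** Multiplying $Y$ on the right by an orthogonal matrix, assume $\sum_iy_i=\beta\mathbf e_1$ with $0\le\beta\le\sqrt a$. Then $y_{i1}\ge0$, because $\beta y_{i1}=\sum_j\langle y_i,y_j\rangle\ge|y_i|^2$.

Apply $(\operatorname{Tr}M)^2\le r\|M\|_F^2$ to $M=\sum_iy_iy_i^\top/|y_i|$, omitting zero rows. This gives

$$\Big(\sum_i|y_i|\Big)^2\le r\sum_{i,j}\frac{\langle y_i,y_j\rangle^2}{|y_i||y_j|}\le r\sum_{i,j}\langle y_i,y_j\rangle\le ra .$$

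So there is $w_0>0$ for which the weights $w_i=y_{i1}+|y_i|/r+w_0$, $i\in[n]$, add up to $\bar w=(1+2r^{-1/2})\sqrt a$. Put

$$\pi_i=w_i/\bar w,\qquad x_i=y_i/w_i,\qquad s=a/(3\sqrt L).$$

Then $G^\top Y=\bar w\sum_i\pi_ig_ix_i^\top$, and

$$\pi_i\le\frac1s,\quad |x_i|\le r,\quad \langle x_i,x_j\rangle\ge0,\quad x_{i1}\in[0,1],\quad \sum_i\pi_ix_i\in[0,1]\,\mathbf e_1.\tag{11}$$

**Step 3: Pinning.** From a fixed $(1/n)$-net of the Frobenius unit sphere, of size at most $(3n)^{r^2}$, choose $\Theta=\Theta(G)$ with $\langle\Theta,G^\top Y\rangle\ge(1-1/n)\|G^\top Y\|_F$. Let $x\mapsto\hat x$ round to a fixed $(1/n)$-net of the ball of radius $r$ in $\mathbb R^r$. This net has size at most $\mathrm e^h$, where $h=r\log(3rn)=n^{o(1)}$.

Given $G$, draw $i_1,i_2,\dots$ independently from $\pi$. Put $X_k=\hat x_{i_k}$ and $S_k=(\Theta,X_1,\dots,X_k)$. By exchangeability,

$$\mathrm I(X_{k+1};X_{k+2}\mid S_k)=\mathrm H(X_{k+1}\mid S_k)-\mathrm H(X_{k+2}\mid S_{k+1}).$$

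These terms telescope, and their sum is at most $h$. Hence for some $k<\lfloor s/h\rfloor$, the finitely valued variable $S=S_k$ satisfies

$$\mathrm I(X_{k+1};X_{k+2}\mid S)\le a^{-1+o(1)},\qquad \mathrm H(S)\le r^2\log(3n)+kh\le2s.\tag{12}$$

Let $(g,x)=(g_{i_{k+1}},x_{i_{k+1}})$. Since $\Theta$ is a function of $S$,

$$(1-1/n)\,\mathbb E\|G^\top Y\|_F\le\bar w\,\mathbb E\langle\Theta,gx^\top\rangle\le\bar w\Big(\mathbb E\big\|\mathbb E[gx^\top\mid S]\big\|_F^2\Big)^{1/2}.\tag{13}$$

**Step 4: Transport to a Gaussian.** Let $u$ be uniform on $[n]$ and independent of $(G,S)$. Given $(G,S,u)$, let $B\sim\mathrm{Bern}(s\pi_u)$. Then $\mathbb P\{B=1\mid G,S\}=s/n$. Conditionally on $B=1$, the pair $(g_u,S)$ has the law of $(g,S)$. Since $g_u$ is standard Gaussian,

$$\frac sn\,\mathbb E\,\mathrm D\big(\mathrm{law}(g\mid S)\,\big\|\,\mathcal N(0,\mathbf I)\big)\le\mathrm I(g_u;S,B)\le\frac1n\sum_i\mathrm I(g_i;S)+\mathrm H(B)\le\frac{\mathrm H(S)}n+\frac sn\log\frac{\mathrm en}s .$$

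The last inequality uses the independence of the $g_i$. By (12), the expected divergence is at most $\log(n/a)+O(\log L)$.

Apply (F3) for each value of $S$. On an enlarged probability space, we obtain $g=z+\Delta$, where $z\sim\mathcal N(0,\mathbf I)$ is independent of $S$ and

$$\mathbb E|\Delta|^2\le2\log(n/a)+O(\log L).\tag{14}$$

Also $\mathbb E|\Delta|^4\le n^{o(1)}$, since $|\Delta|\le|z|+\max_i|g_i|$.

**Step 5: Two copies.** Given $S$, let $(x',z',\Delta')$ be an independent copy of $(x,z,\Delta)$, and put $\Phi=\langle x,x'\rangle$. Then

$$\mathbb E\big\|\mathbb E[gx^\top\mid S]\big\|_F^2=\mathbb E[\Phi\langle z,z'\rangle]+2\,\mathbb E[\Phi\langle\Delta,z'\rangle]+\mathbb E[\Phi\langle\Delta,\Delta'\rangle].\tag{15}$$

By (11), $|\Phi|\le r^2$ and $\mathbb E[\Phi\mid S,x,z,\Delta]=\langle x,\mathbb E[x'\mid S]\rangle\in[0,1]$.

We next show that $\Phi$ is almost nonnegative. Rounding changes an inner product by at most $2r/n$, so $\langle X_{k+1},X_{k+2}\rangle\ge-2r/n$ always. Given $S$, the law of $(\hat x,\hat x')$ is the product of the marginals of $(X_{k+1},X_{k+2})$. For the event $\mathcal E=\{\langle\hat x,\hat x'\rangle<-2r/n\}$, data processing therefore gives

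$$\mathrm I(X_{k+1};X_{k+2}\mid S)\ge\mathbb E\big[-\log(1-\mathbb P\{\mathcal E\mid S\})\big]\ge\mathbb P\{\mathcal E\}.$$

By (12),

$$\mathbb E\Phi_-\le4r/n+r^2\,\mathbb P\{\mathcal E\}\le a^{-1+o(1)}.\tag{16}$$

Write $|\Phi|=\Phi+2\Phi_-$ and use Cauchy–Schwarz. For $j=0,1,2$,

$$\mathbb E\big[|\Phi||\Delta|^j\big]\le\mathbb E|\Delta|^j+2\big(r^2\,\mathbb E\Phi_-\cdot\mathbb E|\Delta|^{2j}\big)^{1/2}=\mathbb E|\Delta|^j+o(1).\tag{17}$$

Since $|\langle\Delta,\Delta'\rangle|\le(|\Delta|^2+|\Delta'|^2)/2$, symmetry and (14) bound the last term of (15):

$$\mathbb E[\Phi\langle\Delta,\Delta'\rangle]\le2\log(n/a)+o(\Gamma).\tag{18}$$

For the middle term, $z'$ is independent of $\Delta$. With $\tau=2\sqrt{\log r}$, a standard normal $\zeta$ satisfies $\mathbb E\max\{|\zeta|-\tau,0\}\le r^{-2}$. Truncating $|\langle\Delta,z'\rangle|$ at $\tau|\Delta|$ gives

$$\mathbb E[\Phi\langle\Delta,z'\rangle]\le\tau\,\mathbb E\big[|\Phi||\Delta|\big]+\mathbb E|\Delta|=O\big(\sqrt{\Gamma\log r}\big)=o(\Gamma).\tag{19}$$

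**Step 6: The Gaussian term.** Let $f_S(z)=\mathbb E[x\mid S,z]$, with Hermite components $f_{S,j}$, and put $c_j=\mathbb E|f_{S,j}(z)|^2$. Then

$$c_0=\mathbb E\Phi\le1,\qquad c_1=\mathbb E[\Phi\langle z,z'\rangle],\qquad F_S(z,z'):=\langle f_S(z),f_S(z')\rangle=\mathbb E[\Phi\mid S,z,z'].$$

We first use the rank to control the higher components. Let $\eta=1/\log r$. For fixed $S$, put $\tilde f=\mathsf T_{\sqrt\eta}f_S$ and consider the $r\times r$ matrix $M=\mathbb E_z[\tilde f\tilde f^\top]$. By (F4) on $\mathbb R^{2r}$,

$$\operatorname{Tr}M\le\sqrt r\,\|M\|_F=\sqrt r\,\|\mathsf T_{\sqrt\eta}F_S\|_2\le\sqrt r\,\|F_S\|_{1+\eta}.$$

By (17), $\mathbb E|\Phi|^{1+\eta}\le r^{2\eta}\,\mathbb E|\Phi|\le \mathrm e^2+o(1)$. Averaging over $S$ and using Jensen's inequality, we obtain for large $n$

$$\sum_j\eta^jc_j\le8\sqrt r .$$

Fix $\delta\in(0,1)$ and put $t=\sqrt{2(1-\delta)\log a/r}$. Since $r\ge L^{5/2}$, we have $t=o(\eta)$ and

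$$\sum_{j\ge2}t^jc_j\le8\sqrt r\,(t/\eta)^2=O\big(L\log^2r/\sqrt r\big)=o(1).\tag{20}$$

Now change measure. Consider the law under which $z,z'$ are jointly Gaussian, each standard, with $\mathbb E[zz'^\top]=-t\mathbf I$. Let $\Lambda(z,z')$ be its density with respect to the independent law. A Gaussian integral gives

$$\mathbb E\Lambda^{1+\delta}=(1-t^2)^{-\delta r/2}(1-\delta^2t^2)^{-r/2},\qquad\text{so}\qquad\|\Lambda\|_{1+\delta}=a^{\delta(1-\delta)+o(1)} .$$

By Mehler's formula, Hölder's inequality and (16),

$$\sum_j(-t)^jc_j=\mathbb E[\Phi\Lambda]\ge-r^2(\mathbb E\Phi_-)^{\delta/(1+\delta)}\|\Lambda\|_{1+\delta}\ge-a^{-\delta^3/(1+\delta)+o(1)}=-o(1).$$

Together with $c_0\le1$ and (20), this yields $tc_1\le1+o(1)$. As $\delta$ is arbitrary,

$$c_1\le(1+o(1))\sqrt{r/(2\log a)}.\tag{21}$$

By (18), (19) and (21), the quantity in (15) is at most $(1+o(1))\Gamma$. Since $\bar w=(1+o(1))\sqrt a$, inequality (13) completes the proof. ∎

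## Appendix C. Proof of Lemma 2

**Lemma 4.** *Let $W'$ be an $s\times s$ symmetric matrix with zero diagonal and independent standard normal entries above it. Suppose $\log s=o(d)$ and $d=o(s)$. W.h.p. there are a matrix $R\succeq0$ of rank $d$ and trace one, and a vector $b\in[1,2]^s$ with $\sum_ib_i=(1+o(1))s$, such that*

$$\langle W',R\rangle\ge(2-o(1))\sqrt s,\qquad\langle\mathbf J,R\rangle\le\log s,\qquad R_{ij}\ge-\frac{b_ib_j}{s}\sqrt{\frac{2\log s}{d}}\quad\text{for all }i,j.$$

*Proof.* Complete $W'$ to a GOE matrix, let $\Pi$ project onto its top $d$ eigenvectors, and put $R=\Pi/d$. The first bound follows from (F2), since the added diagonal has norm $O(\sqrt{\log s})$ w.h.p. The projection $\Pi$ is uniformly distributed, so $\mathbb E\langle\mathbf J,R\rangle=1$, and the second bound follows from Markov's inequality.

Fix $\delta\in(0,1/2)$ and put $\lambda=\sqrt{2d\log s}/s$. By (F5), w.h.p. $\Pi_{ii}\le(1+\delta)d/s$ for all $i$. Given $\Pi_{ii}$, the vector $(\Pi_{ij})_{j\ne i}$ is uniform on a sphere of radius at most $\sqrt{\Pi_{ii}}$. So for $u>0$ and $j\ne i$,

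$$\mathbb P\big\{\Pi_{ij}<-u\lambda,\ \Pi_{ii}\le(1+\delta)d/s\big\}\le s^{-u^2(1-1/s)/(1+\delta)} .$$

Taking $u=2$ shows that w.h.p. no entry is below $-2\lambda$. Taking $u=1+\delta$ shows that w.h.p. only $o(s)$ rows contain an entry below $-(1+\delta)\lambda$. Set $b_i=2$ on those rows and $b_i=1+\delta$ on the others. Then $\Pi_{ij}\ge-\lambda b_i\ge-\lambda b_ib_j$. Finally, let $\delta\to0$ slowly. ∎

*Proof of Lemma 2.* We may assume $r\le n/L$. Indeed, if $r>n/L$ then $K^{2-c}>n/L$, and lowering $r$ to $\lfloor n/L\rfloor$ leaves $\psi_r(a)=2\sqrt n$ unchanged.

Let $d=r-2$. Put $\kappa=\sqrt{d/(2\log(Kr))}$ if $r\ge L^2$, and $\kappa=0$ otherwise. Define

$$\Gamma=2\log(n/K)+\kappa,\qquad\sigma=\kappa/\Gamma,\qquad s=\min\{\lfloor a\Gamma\rfloor,\ n-K-1\}.$$

Then $\Gamma\to\infty$ and $\Gamma\ge(1-o(1))\Gamma_r-O(\sqrt L)$. Hence $2\sqrt s\ge\psi_r(a)-o(K\mu_r)$, and it suffices to attain the value $(2-o(1))\sqrt s$.

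*Construction.* Fix an index $i_0\in O$. Let $T$ consist of the $s$ indices $j\in O\setminus\{i_0\}$ with the largest $W_{i_0j}$. Given row $i_0$, the entries of $W_{TT}$ above the diagonal are still independent standard normals.

If $\kappa>0$, then $\log s=o(d)$ and $s\le Kr$. Also $d=o(s)$, because $r\le\min\{n/L,K^{2-c}\}$. In this case take $R$ and $b$ from Lemma 4 applied to $W_{TT}$. If $\kappa=0$, take $R=0$ and $b=\mathbf 1$. Extend $R$ and $b$ by zero outside $T$, and set

$$y=\sqrt{1-\sigma}\,\mathbf e_{i_0}+\frac{b}{\sqrt{s\Gamma}},\qquad U_0=yy^\top+\sigma R .$$

*Feasibility.* We have $U_0\succeq0$ and $\operatorname{rank}U_0\le r-1$. By the choice of $\kappa$, $\sigma R_{ij}\ge-b_ib_j/(s\Gamma)$, so $U_0\ge0$. Moreover, $\operatorname{Tr}U_0=1+O(1/\Gamma)$ and

$$\langle\mathbf J,U_0\rangle\le\Big(1+(1+o(1))\sqrt{s/\Gamma}\Big)^2+\log s\le(1+o(1))a .$$

*Value.* W.h.p.,

$$\sum_{j\in T}b_jW_{i_0j}\ge s\Big(\sqrt{2\log(n/s)}-O(1)\Big).$$

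For $s\le n/8$, this holds because every selected entry exceeds the upper $(2s/n)$-quantile of the normal law. For $s>n/8$, it holds because $\sum_j|W_{i_0j}|\le n$.

Since $s\le K\Gamma$, we have $\sqrt{2\log(n/s)}\ge\sqrt{(1-\sigma)\Gamma}-\sqrt{2\log\Gamma}$. Also $\|W_{TT}\|=O(\sqrt s)$ w.h.p. Therefore

$$
\begin{aligned}
\langle W,U_0\rangle&=\frac{2\sqrt{1-\sigma}}{\sqrt{s\Gamma}}\sum_{j\in T}b_jW_{i_0j}+\frac{b^\top Wb}{s\Gamma}+\sigma\langle W,R\rangle\\
&\ge2(1-\sigma)\sqrt s+2\sigma\sqrt s-o(\sqrt s)=(2-o(1))\sqrt s .
\end{aligned}
$$

The matrix $U=U_0/\operatorname{Tr}U_0$ has all the required properties. ∎
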